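# Reversible Quantum Pufferfish Privacy: Short Keys for Every Dimension and Every Nonzero Error

Claude

*Autonomous unpublished manuscript*

**Abstract**—Quantum pufferfish privacy (QPP) requires designated secret states to be indistinguishable at the output of a channel, and it scores the channel by how well it can be inverted. We ask how long a one-time key must be for a private channel to be inverted exactly, on all inputs. Suppose that the secret states of a $d$-dimensional system span a space of dimension $k\ge2$. We show that $\log k+\log\log k+O(1)$ key bits suffice for $(0,\delta)$-QPP, uniformly over all finite $d$ and all $\delta>0$. The earlier general bounds known to us grow with $d$ or with $1/\delta$. For $\varepsilon\le1$ and $\delta\le1/2$, we show that $\log k-O(1)$ bits are necessary in the worst case. The assumption $\delta>0$ is also necessary: at $\delta=0$, hiding a pure state from the maximally mixed state takes $\log d$ key bits. For this pair and $\delta>0$, we determine the output length needed with short keys up to a constant factor. We also obtain the exact worst-case utility of keyless QPP mechanisms in terms of $k$, and a catalytic decoupling theorem whose cost is the same for every positive error.

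**Index Terms**—Catalytic decoupling, embezzling states, privacy-utility tradeoff, private quantum channels, pufferfish privacy

## I. Introduction

Nuradha, Goldfeld, and Wilde [1] introduced QPP as a quantum counterpart of pufferfish privacy [2]. They measure the utility of a mechanism by how closely some decoder brings it back to the identity channel. For two orthogonal pure secrets in dimension $d$, their $\varepsilon$-private depolarization mechanism has utility at most $e^\varepsilon/d$, and they ask what is optimal in high dimensions [1, Sec. VI-B]. When every pair of states must be protected, depolarization has since been shown to be optimal for fidelity and trace-distance utilities [3].

A secret key restores invertibility. The quantum one-time pad uses $2\log d$ key bits [4], and approximate randomization with error $\delta$ uses $\log d+2\log(1/\delta)+O(1)$ bits [5], [6]. If only $k$ known states must be hidden, the convex-split lemma [7] needs $\log k+2\log(1/\delta)+O(1)$ bits. That lemma underlies catalytic decoupling [8], and sharper bounds on decoupling errors appear in [9], [10]. The costs given by these results grow with the dimension or with the required accuracy.

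For classical data, neither dependence is needed. An extreme-point argument gives a perfectly private release whose every output leaves at most $k$ candidates for the input (see [11]). That argument relies on the secrets being diagonal in a common basis. Here we remove both dependences for arbitrary quantum secrets, provided that $\delta$ is positive.

### A. Motivation

**Utility for an authorized user.** A released quantum system may have to be restored later, together with its entanglement with other systems. The key length measures how much must be withheld to make this possible. One would like it to reflect the size of the secret, which can be far smaller than the size of the system.

**Negligible error.** Privacy applications call for very small $\delta$. With $\delta=2^{-100}$, the convex-split bound spends about two hundred key bits on a single secret bit.

**Hiding entanglement.** The motivating example of [1] concerns the amount of entanglement in a state. Its simplest one-sided version is to conceal whether a system is unentangled or maximally entangled with an inaccessible partner. The secret states are then $|0\rangle\langle0|$ and $I/d$. This pair exposes the limits of short keys.

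### B. Contributions

Let $k\ge2$ be the dimension of the span of the secret states. The mechanism may depend on this span, and its running time is unrestricted.

Our main result, Theorem 1, constructs for every $\delta>0$ a private mechanism with at most $8k(\log k+3)$ key values. Given the key, every input is recovered exactly. Theorem 2 shows that $\Omega(k)$ key values can be necessary when $\varepsilon\le1$ and $\delta\le1/2$. In this range the worst-case key length is therefore determined up to an additive $\log\log k+O(1)$ bits. We do not close this remaining gap.

The dimension and the error reappear in the length of the output. For the pair $|0\rangle\langle0|$, $I/d$, Theorem 3 gives a lower bound on this length that matches Theorem 1 up to a constant factor when the key is short. It also shows that short keys are impossible at $\delta=0$.

Two further results follow. In the keyless utility metric of [1], the worst framework with a given $k$ is exactly as hard as $k$-ary randomized response. Also, with an ancilla, any finite-dimensional system can be decoupled from an $n$-qubit reference by discarding $n+\frac12\log n+O(1)$ qubits, with arbitrarily small positive error.

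The main new tool is a filter that succeeds with constant probability and then hides the secret exactly once $\frac12\log k+O(1)$ qubits are removed. It combines the harmonic spectrum of van Dam and Hayden [12] with a greedy selection in the spirit of Knill, Laflamme, and Viola [13]. We cancel the leakage from failed filtering with a branch reserved in advance, as in the absorbing method of combinatorics [14]. The ancilla used for this cancellation is shaped like the truncated Laplace distribution [15].

### C. Organization

Section II fixes notation and recalls known results. Section III defines keyed mechanisms and states the main theorem. Section IV develops three tools, which Section V assembles into a proof. Section VI proves the lower bounds, Section VII treats keyless mechanisms and decoupling, and Section VIII concludes.

## II. Preliminaries and Background

### A. Notation

All Hilbert spaces are finite-dimensional, and $\log$ has base two. The positive part of a Hermitian operator $W$ is $W_+$. For states $\omega$ and $\omega'$, we write $\omega\approx_{\varepsilon,\delta}\omega'$ if
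$$
\operatorname{Tr}[M\omega]\le e^\varepsilon\operatorname{Tr}[M\omega']+\delta
\quad\text{and}\quad
\operatorname{Tr}[M\omega']\le e^\varepsilon\operatorname{Tr}[M\omega]+\delta
$$
for all $0\le M\le I$. This relation is preserved by channels and by mixtures with common weights. For $\varepsilon\le1$, since $1+e^{1/2}\le3$,
$$
\omega\approx_{\varepsilon/2,\delta/3}\omega'\approx_{\varepsilon/2,\delta/3}\omega''
\quad\Longrightarrow\quad
\omega\approx_{\varepsilon,\delta}\omega''. \tag{1}
$$

For $\varepsilon\in[0,1]$ and $\delta\in(0,1/2]$, define
$$
\Lambda(\varepsilon,\delta):=\frac1\varepsilon\ln\Big(1+\frac\varepsilon\delta\Big),\qquad \Lambda(0,\delta):=\frac1\delta .
$$
In this range, $\Lambda(\varepsilon,\delta)\ge1$ and $\Lambda(\varepsilon/2,\delta/3)\le3\Lambda(\varepsilon,\delta)$.

### B. Quantum Pufferfish Privacy

A framework $(\mathcal S,\mathcal Q,\Theta,\mathcal M)$ on a space $\mathcal H$ consists of secrets, a symmetric set of pairs of secrets, priors, and measurement operators [1]. Each secret $\mathcal R$ is a set of states. Given a prior under which $\mathcal R$ has positive probability, $\rho^{\mathcal R}$ denotes the average state conditioned on $\mathcal R$.

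**Definition 1** (QPP and utility [1]). A channel $\mathcal A$ is $(\varepsilon,\delta)$-QPP if
$$
\operatorname{Tr}[M\mathcal A(\rho^{\mathcal R})]\le e^\varepsilon\operatorname{Tr}[M\mathcal A(\rho^{\mathcal T})]+\delta
$$
for every $M\in\mathcal M$, every prior in $\Theta$, and every pair $(\mathcal R,\mathcal T)\in\mathcal Q$ whose members both have positive probability. Its utility is
$$
\mathsf U(\mathcal A):=1-\inf_{\mathcal B}\tfrac12\|\mathrm{id}-\mathcal B\circ\mathcal A\|_\diamond ,
$$
where $\mathcal B$ ranges over channels.

We call the states $\rho^{\mathcal R}$ occurring in this definition *secret states*. Let $\mathcal W$ be their real linear span. The *secret dimension* is $k:=\dim\mathcal W$. It is at most the number of secret states, and at most $(\dim\mathcal H)^2$. The case $k=1$ is trivial.

The framework *generated by* a finite set of states has these states as singleton secrets, with all pairs, the uniform prior, and all measurements.

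### C. Known Results Used in the Proofs

Besides convex duality and Carathéodory's theorem, we use the following facts.

1. *Reversible channels* [16]. A channel $\mathcal E$ has a left inverse that is a channel if and only if $\mathcal E(X)=V(X\otimes\tau)V^\dagger$ for some state $\tau$ and isometry $V$.

2. *Auerbach's lemma* [17]. Every finite-dimensional real normed space has a basis of unit vectors whose coordinate functionals have norm one.

3. *Bárány's colorful Carathéodory theorem for cones* [18]. If a point of $\mathbb R^r$ lies in the convex cone generated by each of the nonempty sets $C_1,\dots,C_r$, then it lies in the cone generated by some $z_1\in C_1,\dots,z_r\in C_r$.

## III. Keyed Mechanisms for QPP

**Definition 2** (Keyed mechanism). A mechanism with $N$ keys is a channel
$$
\mathcal A=\sum_{j=1}^Np_j\mathcal E_j ,
$$
where $p$ is a probability distribution and every $\mathcal E_j$ is reversible. We denote its output dimension by $d_{\rm out}$.

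The key $j$ is independent of the input and is used once. Its holder can undo the mechanism exactly, including on inputs entangled with other systems. Privacy concerns an adversary who holds only the output of $\mathcal A$, as in Definition 1.

**Theorem 1** (Short keys). There is an absolute constant $C$ with the following property. Fix a framework on $\mathbb C^d$ with secret dimension $k\ge2$, and let $\varepsilon\in[0,1]$ and $\delta\in(0,1/2]$. Then some keyed mechanism satisfies $\mathcal A(\rho)\approx_{\varepsilon,\delta}\mathcal A(\sigma)$ for all secret states $\rho,\sigma$, with
$$
N\le 8k(\log k+3),\qquad \log d_{\rm out}\le k^{C}\Lambda(\varepsilon,\delta)\log d .
$$
In particular, it is $(\varepsilon,\delta)$-QPP for every measurement class. The key is uniform, and all keys use the same ancilla state.

**Remark 1** (Outline of the construction). A filter with $O(k)$ keys hides the secret exactly with probability at least $1/2$. After $O(\log k)$ attempts, the failure probability is $O(k^{-2})$. Further attempts would make $N$ depend on $\delta$, so we stop there. A separate branch, of probability $\Omega(1/k)$, is designed to depend on the secret in the opposite way to the failed branch. The key conceals which of these two branches occurred, and their contributions cancel.

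## IV. Tools for Constructing Mechanisms

### A. Reversing the Sign of the Secret

**Lemma 1** (Sign reversal). Let $\mathcal V$ be a real space of traceless Hermitian operators, of dimension $m\ge1$. There are states $\sigma_1,\dots,\sigma_{2m}$ and a positive operator-valued measure (POVM) $\{M_a\}_{a=1}^{2m}$ with $M_a\le I/m$ such that the channel $\mathcal N(X):=\sum_a\operatorname{Tr}[M_aX]\sigma_a$ satisfies
$$
\mathcal N(X)=-X/m\qquad\text{for all }X\in\mathcal V .
$$

*Proof.* Take an Auerbach basis $X_1,\dots,X_m$ of $\mathcal V$ for the trace norm. By the Hahn–Banach theorem, there are Hermitian $W_i$ with $\|W_i\|_\infty=1$ such that $X=\sum_i\operatorname{Tr}[W_iX]X_i$ on $\mathcal V$. Since $X_i$ is traceless and has trace norm one, $X_i=(P_i-Q_i)/2$ for some states $P_i,Q_i$.

Use the POVM elements $(I\pm W_i)/(2m)$. Prepare $Q_i$ on outcome $(i,+)$ and $P_i$ on outcome $(i,-)$. For $X\in\mathcal V$,
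$$
\mathcal N(X)=\frac1{2m}\sum_i\operatorname{Tr}[W_iX](Q_i-P_i)=-\frac Xm .\qquad\blacksquare
$$

We apply the lemma to the traceless part of $\mathcal W$, so that $m=k-1$. Differences of secret states lie in this space. Hence
$$
\Xi:=\rho+m\mathcal N(\rho)\quad\text{is the same for every secret state }\rho . \tag{2}
$$

### B. Exact Filtering

Let
$$
h:=\sum_{j=1}^n\frac1j|j\rangle\langle j| .
$$
For Hermitian $W$, small $y>0$, and large enough $n$, the number of eigenvalues of $W\otimes h$ above $y$ is about $\operatorname{Tr}[W_+]/y$. This converts a count of linear constraints into a statement about traces, whatever the constraints are.

**Lemma 2** (Operators in a subspace of small codimension). Let $\dim\mathcal H=d$, let $q\ge1$ and $c\ge0$ be integers, and set $r:=q^2+d^2$. Suppose that $n\ge c+r^3$. Let $\mathcal F$ be a complex subspace, of codimension at most $c$, of the linear maps $\mathcal H\otimes\mathbb C^n\to\mathbb C^q$. Then, for every $0\le M\le I$ on $\mathcal H$ and every $0<w\le q^2/(c+r^3)$, there is $F\in\mathcal F$ such that
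$$
FF^\dagger\le I,\qquad \operatorname{Tr}[F(X\otimes h)F^\dagger]=w\operatorname{Tr}[MX]\quad\text{for all }X .
$$

*Proof.* Define the positive semi-definite operator $\mu(F)$ on $\mathcal H$ by $\operatorname{Tr}[\mu(F)X]=\operatorname{Tr}[F(X\otimes h)F^\dagger]$.

*Step 1: A family of operators.* Let $\mathcal F'$ be any subspace of codimension $c'\le c+r^3-r^2$. We claim that $wM$ belongs to
$$
\mathcal C:=\Big\{\sum_i\mu(F_i):\ F_i\in\mathcal F',\ \sum_iF_iF_i^\dagger\le I\Big\},
$$
where the families are finite.

View each $F_i$ as a vector for the Hilbert–Schmidt inner product. Both sums are linear in the positive semi-definite operator $\Sigma=\sum_i|F_i\rangle\langle F_i|$ on $\mathcal F'$, and the constraint forces $\operatorname{Tr}[\Sigma]\le q$. Thus $\mathcal C$ is compact and convex. If the claim fails, there is a Hermitian $W$ with
$$
v:=\max_{A\in\mathcal C}\operatorname{Tr}[WA]<w\operatorname{Tr}[WM]\le w\operatorname{Tr}[W_+].
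$$

The constraint $\sum_iF_iF_i^\dagger\le I$ holds strictly for small positive definite $\Sigma$. By semi-definite programming duality, there is $Y\ge0$ on $\mathbb C^q$ with $\operatorname{Tr}[Y]=v$ and
$$
\operatorname{Tr}[F(W\otimes h)F^\dagger]-\operatorname{Tr}[YFF^\dagger]\le0\qquad\text{for all }F\in\mathcal F' . \tag{3}
$$
After adding a small multiple of the identity, we have $Y>0$ and $\operatorname{Tr}[Y]<w\operatorname{Tr}[W_+]$, and (3) still holds.

Let $\xi_x$ and $y_a$ be the eigenvalues of $W$ and $Y$. On the space of all linear maps, the Hermitian form in (3) has eigenvalues $\xi_x/j-y_a$. It is nonpositive on $\mathcal F'$, so at most $c'$ of these are positive.

For each pair $(x,a)$, at least $\min\{n,\xi_x/y_a-1\}$ values of $j$ give a positive eigenvalue. Since $n>c'$, this minimum must equal its second argument. Summing over $a$ and over those $x$ with $\xi_x>0$, we obtain
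$$
\begin{aligned}
c'&\ge\operatorname{Tr}[W_+]\operatorname{Tr}[Y^{-1}]-qd\\
&\ge q^2\,\frac{\operatorname{Tr}[W_+]}{\operatorname{Tr}[Y]}-qd\\
&>\frac{q^2}{w}-qd\ \ge\ c+r^3-qd ,
\end{aligned}
$$
where the second line is the Cauchy–Schwarz inequality. Because $qd\le r^2$, this contradicts the bound on $c'$ and proves the claim.

*Step 2: A single operator.* Pairs of Hermitian operators on $\mathbb C^q$ and $\mathcal H$ form a real space of dimension $r$. In this space, set
$$
z(F):=(FF^\dagger,\mu(F)),\qquad z^\star:=(I,wM),\qquad \mathcal Z:=\{(Y,0):Y\ge0\}.
$$
By Step 1 and Carathéodory's theorem for cones, every $\mathcal F'$ as above contains a set $\mathcal G$ of at most $r$ operators such that $z^\star$ lies in the cone generated by $z(\mathcal G)\cup\mathcal Z$.

Choose such sets $\mathcal G_1,\dots,\mathcal G_r$ in turn. For $\mathcal G_i$, let $\mathcal F'$ consist of those $F\in\mathcal F$ that satisfy
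$$
FG^\dagger=0,\qquad \operatorname{Tr}[F(X\otimes h)G^\dagger]=0\quad\text{for all }X, \tag{4}
$$
for every $G$ in an earlier set. Each $G$ imposes at most $r$ linear conditions, and there are at most $(r-1)r$ such $G$. The codimension is therefore at most $c+r^3-r^2$, as required.

By Bárány's theorem, $z^\star=\sum_{i=1}^rt_iz_i$ with $t_i\ge0$ and $z_i\in z(\mathcal G_i)\cup\mathcal Z$. Put $F:=\sum_i\sqrt{t_i}\,F_i$, summing over the indices for which $z_i=z(F_i)$ with $F_i\in\mathcal G_i$. All cross terms in $z(F)$ vanish by (4) and its adjoint. Thus $z^\star-z(F)\in\mathcal Z$, which means that $FF^\dagger\le I$ and $\mu(F)=wM$. $\blacksquare$

**Proposition 1** (Exact filter). Let $\mathcal W$ be a real space of Hermitian operators on $\mathcal H$ with $\dim\mathcal W\le k$, where $k\ge1$. Let $K=\mathbb C^q$, and let $\{M_a\}_{a=1}^s$ be a POVM with $M_a\le bI$. There are states $\tau$ on $T=\mathbb C^n$ and $\alpha$ on a space $B$, a contraction $V:\mathcal H\otimes T\to\mathbb C^s\otimes B\otimes K$, and a number $\theta$ with
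$$
\frac34\cdot\frac{q^2}{sb\,(q^2+k)}\le\theta<1,
$$
such that
$$
\operatorname{Tr}[V(X\otimes\tau)V^\dagger]=\theta\operatorname{Tr}[X]\qquad\text{for all }X, \tag{5}
$$
$$
\operatorname{Tr}_K[V(X\otimes\tau)V^\dagger]=\theta\sum_a\operatorname{Tr}[M_aX]\,|a\rangle\langle a|\otimes\alpha\qquad\text{for all }X\in\mathcal W. \tag{6}
$$
Moreover, $n$ is bounded by a fixed polynomial in $s,q,k$, and $\dim\mathcal H$. We have $\dim B\le n$, and all eigenvalues of $\tau$ and $\alpha$ are at least $n^{-2}$.

*Proof.* With $r$ as in Lemma 2, set
$$
\nu:=s(q^2+k),\qquad u_0:=r^3,\qquad L:=(3\nu u_0)^7,\qquad n:=\nu L,\qquad w_u:=\frac{q^2}{\nu u}.
$$
We choose operators $F_{u,a}$, for $u_0<u\le L$ and $1\le a\le s$, in lexicographic order. For every previously chosen operator $G$, we require
$$
F_{u,a}G^\dagger=0,\qquad\operatorname{Tr}[F_{u,a}(X\otimes h)G^\dagger]=0\quad\text{for all }X\in\mathcal W. \tag{7}
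$$
Each $G$ imposes at most $q^2+k$ conditions, so the codimension is at most $c=\nu(u-u_0)$. Since $c+r^3\le\nu u\le n$, Lemma 2 applies with $w=w_u$ and $M=M_a/b$. It yields a contraction $F_{u,a}$ satisfying (7) and
$$
\operatorname{Tr}[F_{u,a}(X\otimes h)F_{u,a}^\dagger]=\frac{w_u}{b}\operatorname{Tr}[M_aX]\qquad\text{for all }X. \tag{8}
$$

Define
$$
V:=\sum_{u,a}|a\rangle|u\rangle\otimes F_{u,a},\quad
\tau:=\frac h{\operatorname{Tr}[h]},\quad
\alpha:=\frac{\sum_uw_u|u\rangle\langle u|}{\sum_uw_u},\quad
\theta:=\frac{\sum_uw_u}{b\operatorname{Tr}[h]} .
$$
The first condition in (7) makes $VV^\dagger$ block diagonal, so $V$ is a contraction. Equation (8) gives (5) and the diagonal entries of (6). The second condition in (7), together with its complex conjugate, gives the off-diagonal entries.

Finally, $\theta$ equals $q^2/(b\nu)$ times
$$
\frac{\sum_{u_0<u\le L}1/u}{\sum_{j\le\nu L}1/j}\ge\frac{\ln L-1-\ln u_0}{\ln L+1+\ln\nu}\ge\frac68 .
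$$
The ratio on the left is below one, and $sb\ge1$, so $\theta<1$. The bounds on dimensions and eigenvalues follow from the definitions. $\blacksquare$

**Remark 2** (The failed branch). Let $S:=(I-V^\dagger V)^{1/2}$. Then $v\mapsto Vv\oplus Sv$ is an isometry. By (5), the map
$$
X\mapsto\frac{S(X\otimes\tau)S}{1-\theta}
$$
is a channel, which we call the *failure channel* of the filter.

### C. Reversible State Conversion

The next lemma is a two-sided $(\varepsilon,\delta)$ version of the embezzling construction in [12]. It is the only source of error in Theorem 1.

**Lemma 3** (Conversion with an ancilla). Let $\varepsilon\in[0,1]$ and $\delta\in(0,1/2]$, and let $D\ge8$ be an integer. There is a state $\chi$ on $\mathbb C^n\subset\mathbb C^{Dn}$, with $n\le D^{31\Lambda(\varepsilon,\delta)}$, that has the following property. If all eigenvalues of the states $\alpha$ on $B$ and $\zeta$ on $B'$ are at least $1/D$, then some isometry $J:B\otimes\mathbb C^n\to B'\otimes\mathbb C^{Dn}$ satisfies
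$$
J(\alpha\otimes\chi)J^\dagger\approx_{\varepsilon,\delta}\zeta\otimes\chi .
$$

*Proof.* See the Appendix. $\blacksquare$

## V. Proof of Theorem 1

Set
$$
m:=k-1,\qquad q:=\lceil\sqrt{2k}\,\rceil,\qquad \ell:=\lceil\log(8k^2)\rceil .
$$
Then $2k\le q^2\le4k$. Let $\{M_a\}$, $\{\sigma_a\}$, and $\mathcal N$ be given by Lemma 1 for the traceless part of $\mathcal W$.

### A. A Sequence of Filters

Begin with $\mathcal H_0:=\mathbb C^d$ and $\mathcal W_0:=\mathcal W$. For $t=0,\dots,\ell$, apply Proposition 1 to $\mathcal W_t$ as follows.

- For $t=0$, take $K$ one-dimensional and use the POVM $\{M_a\}$, with $s=2m$ and $b=1/m$. This gives $\theta_0\ge 3/(8(k+1))\ge1/(4k)$.
- For $t\ge1$, take $K=\mathbb C^q$ and the trivial POVM, with $s=b=1$. This gives $\theta_t\ge1/2$.

Write $T_t,\tau_t,B_t,\alpha_t$ for the resulting objects and $\Phi_t$ for the failure channel. The next stage uses $\mathcal H_{t+1}:=\mathcal H_t\otimes T_t$ and $\mathcal W_{t+1}:=\Phi_t(\mathcal W_t)$, whose dimension is again at most $k$.

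Apply the isometries of Remark 2 in sequence, each to the failed summand of the preceding one. This gives an isometry
$$
U:\mathcal H_0\otimes T_0\otimes\dots\otimes T_\ell\to G_0\oplus G_1\oplus\dots\oplus G_{\ell+1},
$$
where
$$
\begin{aligned}
G_0&=\mathbb C^{2m}\otimes B,\qquad B:=B_0\otimes T_1\otimes\dots\otimes T_\ell,\\
G_t&=B_t\otimes K\otimes T_{t+1}\otimes\dots\otimes T_\ell\qquad(1\le t\le\ell),\\
G_{\ell+1}&=\mathcal H_{\ell+1}.
\end{aligned}
$$
Define
$$
\Phi:=\Phi_\ell\circ\dots\circ\Phi_0,\qquad
\lambda:=\prod_{t=0}^\ell(1-\theta_t),\qquad
\alpha:=\alpha_0\otimes\tau_1\otimes\dots\otimes\tau_\ell ,
$$
and note that $\lambda\le2^{-\ell}\le1/(8k^2)$.

For a secret state $\rho$, let $\Delta_t(\rho)$ be the diagonal block on $G_t$ of $U(\rho\otimes\tau_0\otimes\dots\otimes\tau_\ell)U^\dagger$. By (6) and the definition of the failure channels,
$$
\Delta_0(\rho)=\theta_0\sum_a\operatorname{Tr}[M_a\rho]\,|a\rangle\langle a|\otimes\alpha,
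\qquad
\Delta_{\ell+1}(\rho)=\lambda\Phi(\rho). \tag{9}
$$
For $1\le t\le\ell$, equation (6) gives
$$
\operatorname{Tr}_K[\Delta_t(\rho)]=\theta_t\prod_{t'<t}(1-\theta_{t'})\ \alpha_t\otimes\tau_{t+1}\otimes\dots\otimes\tau_\ell, \tag{10}
$$
which does not depend on $\rho$.

### B. Cancelling the Failed Branch

Let $d_*:=\dim\mathcal H_{\ell+1}$ and $\eta:=m\lambda/\theta_0$. The bounds on $\lambda$ and $\theta_0$ give $\eta\le1/2$. Define the states
$$
\zeta_a:=\eta\,\Phi(\sigma_a)+(1-\eta)\frac I{d_*}.
$$
By (2), every secret state $\rho$ satisfies
$$
\theta_0\sum_a\operatorname{Tr}[M_a\rho]\,\zeta_a+\lambda\Phi(\rho)
=\lambda\Phi(\Xi)+\theta_0(1-\eta)\frac I{d_*}. \tag{11}
$$
The right-hand side does not depend on $\rho$. The construction is not circular, since $U$ and $\Phi$ were fixed before the $\zeta_a$ were chosen.

All eigenvalues of $\alpha$ and of the $\zeta_a$ are at least $1/D$, where $D:=2d_*^2$. Lemma 3, with parameters $(\varepsilon/2,\delta/3)$, supplies one state $\chi$ on $\mathbb C^n$ and isometries $J_a$ such that
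$$
J_a(\alpha\otimes\chi)J_a^\dagger\approx_{\varepsilon/2,\delta/3}\zeta_a\otimes\chi . \tag{12}
$$

Introduce a label register $\mathbb C^{q^2}$ with basis $|0\rangle,\dots,|q^2-1\rangle$, and note that $2m<q^2$. Define
$$
J:(G_0\oplus G_{\ell+1})\otimes\mathbb C^n\to\mathbb C^{q^2}\otimes\mathcal H_{\ell+1}\otimes\mathbb C^{Dn}
$$
by $|a\rangle\otimes v\mapsto|a\rangle\otimes J_av$ on the first summand, for $1\le a\le2m$, and by $v\mapsto|0\rangle\otimes v$ on the second. The labels are distinct, so $J$ is an isometry. Extend it by the identity on the summands $G_t\otimes\mathbb C^n$ with $1\le t\le\ell$.

### C. The Mechanism and Its Privacy

The key is a uniform pair $(y,z)\in\mathbb Z_{\ell+2}\times\mathbb Z_{q^2}$. Given the key, the mechanism performs these steps.

1. Append $\tau_0\otimes\dots\otimes\tau_\ell\otimes\chi$ and apply $U$.
2. Multiply each summand $G_t$ by $e^{2\pi iyt/(\ell+2)}$.
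3. Apply $J$.
4. On $G_1,\dots,G_\ell$, apply the $z$th of the $q^2$ Weyl operators to $K$. On the remaining summand, shift the label cyclically by $z$.

For each key, the mechanism appends a fixed state and applies an isometry, so it is reversible. The number of keys is
$$
N=(\ell+2)q^2\le(2\log k+6)\cdot4k=8k(\log k+3).
$$

Let $\rho$ be a secret state. Averaging over $y$ deletes all blocks between different $G_t$. By (9), the label is then classical. Averaging over $z$ therefore replaces both $K$ and the label by maximally mixed states. Using (10), we obtain
$$
\mathcal A(\rho)=\Omega\oplus\left[\frac I{q^2}\otimes\Big(\theta_0\sum_a\operatorname{Tr}[M_a\rho]\,J_a(\alpha\otimes\chi)J_a^\dagger+\lambda\Phi(\rho)\otimes\chi\Big)\right],
$$
where $\Omega$ does not depend on $\rho$.

Replace each $J_a(\alpha\otimes\chi)J_a^\dagger$ in this expression by $\zeta_a\otimes\chi$. By (11), the resulting state $\omega$ is the same for all secret states. By (12), $\mathcal A(\rho)\approx_{\varepsilon/2,\delta/3}\omega$. Equation (1) now gives $\mathcal A(\rho)\approx_{\varepsilon,\delta}\mathcal A(\sigma)$ for all secret states $\rho,\sigma$.

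### D. Output Length

Let $d_t:=\dim\mathcal H_t$. Proposition 1 gives $kd_{t+1}\le(kd_t)^{C_0}$ for an absolute constant $C_0$. Since $k\le d^2$ and $\ell+1\le7\log k$,
$$
\log d_*\le C_0^{\ell+1}\log(kd)\le k^{C_1}\log d
$$
for another absolute constant $C_1$. The output dimension is at most $(\ell+1)q^2d_*Dn$, and $n\le D^{93\Lambda(\varepsilon,\delta)}$. Taking logarithms completes the proof. $\blacksquare$

**Remark 3** (Moderate error). Omit stage $0$, take $\ell=\lceil\log(1/\delta)\rceil$, and leave the failed branch uncancelled. It is the only branch that depends on the secret, and its probability is at most $\delta$. Hence $4k(\lceil\log(1/\delta)\rceil+1)$ keys also suffice for $(0,\delta)$-QPP. The convex-split bound is $O(k/\delta^2)$ keys.

## VI. Lower Bounds

### A. Number of Keys

The following is an approximate version of Shannon's bound on key size.

**Theorem 2** (Key length). Let $\varepsilon\ge0$ and $\delta\in[0,1)$. In the framework generated by $k$ orthogonal pure states, every $(\varepsilon,\delta)$-QPP mechanism with $N$ keys satisfies
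$$
N\ge ke^{-\varepsilon}(1-\sqrt\delta)^2 .
$$

*Proof.* Call the states $\psi_1,\dots,\psi_k$, and let $P_{ij}$ project onto the support of $\mathcal E_j(\psi_i)$. Reversibility gives $\sum_iP_{ij}\le I$ for each $j$. Thus the operators $Q_i:=\sum_jP_{ij}$ satisfy $\sum_iQ_i\le NI$.

Fix $c>0$ and let $M_i:=Q_i(Q_i+cI)^{-1}$. The function $x\mapsto x/(x+c)$ is operator monotone, so
$$
\frac{P_{ij}}{1+c}\le M_i\le\frac{Q_i}c\qquad\text{for every }j .
$$
Also $0\le M_i\le I$. Privacy therefore implies that
$$
\frac1{1+c}\le\operatorname{Tr}[M_i\mathcal A(\psi_i)]\le\frac{e^\varepsilon}c\operatorname{Tr}[Q_i\mathcal A(\psi_1)]+\delta .
$$
Summing over $i$ gives $N\ge ke^{-\varepsilon}c\,\big(\frac1{1+c}-\delta\big)$. Choose $1+c=\delta^{-1/2}$, or let $c\to\infty$ if $\delta=0$. $\blacksquare$

### B. Hiding Entanglement

**Theorem 3** (Pure privacy and output length). Let $d\ge2$, and let $\mathcal A$ be a mechanism with $N$ keys in the framework generated by $|0\rangle\langle0|$ and $I/d$.

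1. If $\mathcal A$ is $(\varepsilon,0)$-QPP for some finite $\varepsilon$, then $N\ge d$.
2. If $\mathcal A$ is $(\varepsilon,\delta)$-QPP with $\varepsilon\in[0,1]$ and $\delta\in(0,1/2]$, and if $N\le d/2$, then
$$
\log d_{\rm out}\ge\tfrac14\Lambda(\varepsilon,\delta)\log\lfloor d/N\rfloor .
$$

*Proof.* Write $\mathcal E_j(X)=V_j(X\otimes\tau_j)V_j^\dagger$, and set $\omega_0:=\mathcal A(|0\rangle\langle0|)$ and $\omega_1:=\mathcal A(I/d)$.

*Part 1.* Let $r$ be the largest rank of a $\tau_j$ with $p_j>0$. Then $\omega_0$ has rank at most $Nr$, while $\omega_1$ has rank at least $dr$. Pure privacy forces their supports to coincide, so $N\ge d$.

*Part 2.* Let $f_\omega(s)$ be the sum of the $s$ largest eigenvalues of $\omega$, padded with zeros if necessary. For every integer $s\ge1$,
$$
f_{\omega_1}(ds)\le\sum_jp_jf_{\tau_j}(s)\le f_{\omega_0}(Ns). \tag{13}
$$
The first inequality follows from convexity of $\omega\mapsto f_\omega(ds)$, because $f_{(I/d)\otimes\tau_j}(ds)=f_{\tau_j}(s)$. For the second, project onto the joint span of $s$ leading eigenvectors of each $\mathcal E_j(|0\rangle\langle0|)$.

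Apply privacy to the projection complementary to $Ns$ leading eigenvectors of $\omega_0$. Together with (13), this gives
$$
1-f_{\omega_1}(Ns)\le e^\varepsilon\big(1-f_{\omega_1}(ds)\big)+\delta .
$$
Set $g:=\lfloor d/N\rfloor\ge2$ and $t_i:=1-f_{\omega_1}(Ng^i)$. Taking $s=g^i$ and using $dg^i\ge Ng^{i+1}$, we find that $t_i\le e^\varepsilon t_{i+1}+\delta$.

Since $\omega_1\le I/d$, we have $t_0\ge1/2$. Let $L$ be the least integer with $Ng^L\ge d_{\rm out}$. Then $L\ge1$ and $t_L=0$, so
$$
\frac12\le\delta\sum_{i=0}^{L-1}e^{i\varepsilon}\le\delta\,\frac{e^{L\varepsilon}-1}\varepsilon ,
$$
with the last fraction read as $L$ when $\varepsilon=0$. By concavity of the logarithm, $L\ge\Lambda(\varepsilon,\delta)/2$.

Finally, $d_{\rm out}>g^{L-1}$ and $d_{\rm out}\ge d\ge g$. Hence $\log d_{\rm out}\ge(L/2)\log g$, which proves the claim. $\blacksquare$

**Remark 4** (Tightness). The $d$ cyclic shifts attain the bound in Part 1. This framework has $k=2$, so Theorem 1 uses at most $64$ keys for every $\delta>0$. If the allowed number of keys lies between $64$ and $\sqrt d$, the least output length is therefore $\Theta(\Lambda(\varepsilon,\delta)\log d)$ qubits throughout the range of Part 2.

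## VII. Keyless Mechanisms and Decoupling

### A. Privacy-Utility Tradeoff without a Key

Lemma 1 also settles the worst case of the tradeoff studied in [1], as a function of the secret dimension.

**Proposition 2** (Worst-case utility). Let $\varepsilon\ge0$ and $\delta\in[0,1]$. Every framework with secret dimension $k\ge2$ admits an $(\varepsilon,\delta)$-QPP channel with
$$
\mathsf U(\mathcal A)\ge\frac{e^\varepsilon+(k-1)\delta}{e^\varepsilon+k-1}.
$$
In the framework generated by $k$ orthogonal pure states, no $(\varepsilon,\delta)$-QPP channel has larger utility.

*Proof.* Let $m=k-1$ and $\mathcal A_0:=(e^\varepsilon\,\mathrm{id}+m\mathcal N)/(e^\varepsilon+m)$. For secret states $\rho,\sigma$, equation (2) gives $\rho\le\Xi$, and so
$$
(e^\varepsilon+m)\mathcal A_0(\rho)=(e^\varepsilon-1)\rho+\Xi\le e^\varepsilon\Xi\le e^\varepsilon(e^\varepsilon+m)\mathcal A_0(\sigma).
$$
Thus $\mathcal A:=\delta\,\mathrm{id}+(1-\delta)\mathcal A_0$ is $(\varepsilon,\delta)$-QPP. It applies the identity channel with probability equal to the stated bound, so its utility is at least that large.

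Conversely, let $\psi_1,\dots,\psi_k$ be the orthogonal states, let $\mathcal A$ be private, and suppose that $\frac12\|\mathrm{id}-\mathcal B\circ\mathcal A\|_\diamond\le1-\gamma$. Put $p(j|i):=\operatorname{Tr}[\psi_j\,\mathcal B(\mathcal A(\psi_i))]$. Then $p(i|i)\ge\gamma$, and privacy gives $p(i|1)\ge e^{-\varepsilon}(\gamma-\delta)$. Therefore
$$
1\ge\gamma+(k-1)e^{-\varepsilon}(\gamma-\delta),
$$
which rearranges to the claim. $\blacksquare$

The same expression with $d$ in place of $k$ is the optimal fidelity under quantum local differential privacy [3]. Proposition 2 concerns the diamond distance and does not depend on $d$. For two secret states it guarantees utility at least $1/2$, even with perfect privacy.

### B. Catalytic Decoupling

The achievability bound in [8, Thm. 1] contains a term of order $\log(1/\delta)$. In the worst case over states, Theorem 1 replaces it with a term that is doubly logarithmic in the reference dimension.

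**Corollary 1** (Decoupling at a cost independent of the error). Let $\rho_{RA}$ be a state, with $|R|:=\dim R\ge2$, and let $\delta>0$. There are an ancilla state $\tau_{A'}$, an isometry $V:AA'\to A_1A_2$, and a state $\omega_{A_1}$ such that
$$
\big\|\operatorname{Tr}_{A_2}[V(\rho_{RA}\otimes\tau_{A'})V^\dagger]-\rho_R\otimes\omega_{A_1}\big\|_1\le\delta
$$
and
$$
\log\dim A_2\le\log|R|+\tfrac12\log(\log|R|+2)+3 .
$$

*Proof.* Choose an informationally complete POVM on $R$ with $|R|^2$ positive definite elements, and let $\{D_x\}$ be its dual basis. Then $\rho_{RA}=\sum_xp_xD_x\otimes\rho_x$, where $p_x$ and $\rho_x$ are the outcome probabilities and conditional states. If all $\rho_x$ coincide, the state is already a product.

Otherwise, apply Theorem 1 to the $\rho_x$ with parameters $(0,\delta')$. Here $k\le|R|^2$, so $N\le16|R|^2(\log|R|+2)$. With $\omega:=\mathcal A(\rho_1)$,
$$
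\|(\mathrm{id}\otimes\mathcal A)(\rho_{RA})-\rho_R\otimes\omega\|_1\le2\delta'\max_x\|D_x\|_1 ,
$$
which is at most $\delta$ for small enough $\delta'$.

We turn the key into a discarded system as in [8, Prop. 2]. Store it in the ancilla as one of $N$ orthogonal maximally entangled states of two registers of dimension $\lceil\sqrt N\rceil\le2\sqrt N$. Apply the corresponding isometry, and discard one of these registers. The other register is maximally mixed for every key, so it is independent of everything that remains. $\blacksquare$

For a maximally entangled state, the leading term $\log|R|$ is necessary as $\delta\to0$ [8]. By the equivalence in [9, Prop. 11], the same number of transmitted qubits suffices for entanglement-assisted state merging with any positive error.

## VIII. Concluding Remarks and Future Directions

For every positive $\delta$, a QPP mechanism can be made exactly reversible with a key whose length depends only on the secret dimension. For the pair $|0\rangle\langle0|$, $I/d$, such a short key forces a long output, and it does not exist at $\delta=0$ when $d$ is large.

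Three questions remain. As $\delta\to0$, the worst-case number of keys for $(0,\delta)$-QPP lies between $k$ and $8k(\log k+3)$, and we do not know whether the logarithmic factor is needed. We also do not know whether the factor $k^C$ in the output length can be removed. Finally, our filters come from an existence argument, and we give no efficient circuits for them.

## References

[1] T. Nuradha, Z. Goldfeld, and M. M. Wilde, "Quantum pufferfish privacy: A flexible privacy framework for quantum systems," *IEEE Trans. Inf. Theory*, vol. 70, no. 8, pp. 5731–5762, 2024. arXiv:2306.13054.

[2] D. Kifer and A. Machanavajjhala, "Pufferfish: A framework for mathematical privacy definitions," *ACM Trans. Database Syst.*, vol. 39, no. 1, 2014.

[3] T. Nuradha, S. Bhalerao, and F. Leditzky, "Privacy-utility tradeoffs with quantum local differential privacy," 2026. arXiv:2602.10510.

[4] A. Ambainis, M. Mosca, A. Tapp, and R. de Wolf, "Private quantum channels," in *Proc. IEEE FOCS*, 2000.

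[5] P. Hayden, D. Leung, P. W. Shor, and A. Winter, "Randomizing quantum states: Constructions and applications," *Commun. Math. Phys.*, vol. 250, 2004.

[6] G. Aubrun, "On almost randomizing channels with a short Kraus decomposition," *Commun. Math. Phys.*, vol. 288, 2009.

[7] A. Anshu, V. K. Devabathini, and R. Jain, "Quantum communication using coherent rejection sampling," *Phys. Rev. Lett.*, vol. 119, 120506, 2017.

[8] C. Majenz, M. Berta, F. Dupuis, R. Renner, and M. Christandl, "Catalytic decoupling of quantum information," *Phys. Rev. Lett.*, vol. 118, 080503, 2017. arXiv:1605.00514.

[9] K. Li and Y. Yao, "Reliability function of quantum information decoupling via the sandwiched Rényi divergence." arXiv:2111.06343.

[10] M. Berta, H.-C. Cheng, and Y. Yao, "Tight any-shot quantum decoupling," 2026. arXiv:2602.17430.

[11] B. Rassouli, F. E. Rosas, and D. Gündüz, "Data disclosure under perfect sample privacy," *IEEE Trans. Inf. Forensics Security*, vol. 15, 2020.

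[12] W. van Dam and P. Hayden, "Universal entanglement transformations without communication," *Phys. Rev. A*, vol. 67, 060302, 2003.

[13] E. Knill, R. Laflamme, and L. Viola, "Theory of quantum error correction for general noise," *Phys. Rev. Lett.*, vol. 84, 2525, 2000.

[14] V. Rödl, A. Ruciński, and E. Szemerédi, "A Dirac-type theorem for 3-uniform hypergraphs," *Combin. Probab. Comput.*, vol. 15, 2006.

[15] Q. Geng, W. Ding, R. Guo, and S. Kumar, "Tight analysis of privacy and utility tradeoff in approximate differential privacy," in *Proc. AISTATS*, 2020.

[16] A. Nayak and P. Sen, "Invertible quantum operations and perfect encryption of quantum states," *Quantum Inf. Comput.*, vol. 7, 2007.

[17] J. Lindenstrauss and L. Tzafriri, *Classical Banach Spaces I*. Springer, 1977.

[18] I. Bárány, "A generalization of Carathéodory's theorem," *Discrete Math.*, vol. 40, pp. 141–152, 1982.

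## Appendix: Proof of Lemma 3

Set $\varepsilon':=\varepsilon/2$, $\delta':=\delta/3$, and $\kappa:=\varepsilon'/\ln D$, so that $\kappa\le1/4$. Let $n:=\lceil D^{10\Lambda(\varepsilon',\delta')}\rceil$, which is at most $D^{31\Lambda(\varepsilon,\delta)}$. Take $\chi$ to be diagonal, with entries
$$
\chi_j:=\frac{g(j)}{Zj},\qquad g(j):=\min\{j,n/j\}^\kappa\qquad(1\le j\le n),
$$
where $Z$ normalizes the trace. Put $\chi_j=0$ for $j>n$. For $\varepsilon'>0$,
$$
Z\ge\int_1^{\sqrt n}x^{\kappa-1}\,dx\ge\frac{(1+\varepsilon'/\delta')^5-1}\kappa\ge\frac{5\ln D}{\delta'}. \tag{14}
$$
For $\varepsilon'=0$, the integral equals $\frac12\ln n$, and the same final bound holds.

Let $\alpha_i$ be the eigenvalues of $\alpha$. There are at most $D$ of them. List all pairs $(i,j)$ with $j\in\mathbb N$ in nondecreasing order of $x=j/\alpha_i$, and let $\pi=\pi_\alpha(i,j)$ be the position of $(i,j)$.

At most $\sum_{i'}x\alpha_{i'}=x$ pairs have value at most $x$. At least $\sum_{i'}(x\alpha_{i'}-1)\ge x-D$ pairs have value below $x$. Moreover, $(i,1),\dots,(i,j-1)$ all precede $(i,j)$. Hence
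$$
j\le\pi\le x\le Dj,\qquad x\le\pi+D. \tag{15}
$$

Define a distribution on $\mathbb N$ by $P_\alpha(\pi_\alpha(i,j)):=\alpha_i\chi_j$. We claim that $P_\alpha\approx_{\varepsilon',\delta'}\chi$. If $\pi\le n$, then $P_\alpha(\pi)=g(j)/(Zx)$. Since $\ln g(j)$ is $\kappa$-Lipschitz in $\ln j$, (15) also gives
$$
e^{-\varepsilon'}\le\frac{g(j)}{g(\pi)}\le e^{\varepsilon'}. \tag{16}
$$

For the first direction, (15) and (16) imply that $P_\alpha(\pi)\le e^{\varepsilon'}\chi_\pi$ whenever $\pi\le n$. Positions $\pi>n$ require $j>n/D$, so their total probability under $P_\alpha$ is at most
$$
\sum_{n/D<j\le n}\chi_j\le\frac{e^{\varepsilon'}(1+\ln D)}Z. \tag{17}
$$

For the second direction, let $\pi\le n$. By (16), $e^{\varepsilon'}P_\alpha(\pi)\ge\chi_\pi\,\pi/x$. By (15), it follows that
$$
\chi_\pi-e^{\varepsilon'}P_\alpha(\pi)\le\chi_\pi\min\{1,D/\pi\}.
$$
Using $\chi_\pi\le\pi^{\kappa-1}/Z$, we obtain
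$$
\sum_\pi\big(\chi_\pi-e^{\varepsilon'}P_\alpha(\pi)\big)_+
\le\frac1Z\Big(\sum_{\pi\le D}\pi^{\kappa-1}+D\sum_{\pi>D}\pi^{\kappa-2}\Big)
\le\frac{e^{\varepsilon'}(3+\ln D)}Z. \tag{18}
$$
Since $\varepsilon'\le1/2$ and $D\ge8$, the bounds in (17) and (18) are at most $5\ln D/Z$. By (14), they are at most $\delta'$, which proves the claim.

The same argument applies to $\zeta$, so $P_\alpha\approx_{\varepsilon,\delta}P_\zeta$ by (1). In the eigenbases of $\alpha$ and $\zeta$, define
$$
J|i\rangle|j\rangle:=|i'\rangle|j'\rangle,\qquad(i',j'):=\pi_\zeta^{-1}(\pi_\alpha(i,j)),\qquad j\le n .
$$
This map is injective on basis vectors, and (15) gives $j'\le\pi_\alpha(i,j)\le Dn$. It is therefore an isometry into $B'\otimes\mathbb C^{Dn}$. The states $J(\alpha\otimes\chi)J^\dagger$ and $\zeta\otimes\chi$ are diagonal in the same basis, with entries $P_\alpha\circ\pi_\zeta$ and $P_\zeta\circ\pi_\zeta$, respectively. They therefore satisfy the required relation. $\blacksquare$
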